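# Approximation Guarantees and Superpolynomial Hardness Factors for Unsplittable Vehicle Routing with Parameterised Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distance function satisfies the *parameterised triangle inequality* with parameter $\alpha$ if $d(u,v)+d(v,z)\ge\alpha\,d(u,z)$ for all distinct $u,v,z$. Under this assumption, Max Sum and Max Min Facility Dispersion and the Travelling Salesman Problem have approximation factors linear in $1/\alpha$.

We show that Capacitated Vehicle Routing behaves differently. We consider one depot, an unlimited fleet, symmetric distances and unsplittable demands, with every customer visited exactly once. For every fixed $0<\alpha\le1$ we give a deterministic constant-factor approximation algorithm. As $\alpha\to0$, its factor is $(1/\alpha)^{(1+o(1))\log_2\log_2(1/\alpha)}$. We also prove that a factor of $(1/\alpha)^{(1/4-o(1))\log_2\log_2(1/\alpha)}$ is NP-hard to achieve. Thus, unless P = NP, the best factor is finite for every $\alpha>0$ but is bounded by no polynomial in $1/\alpha$. The lower bound uses demands close to the vehicle capacity.

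**Keywords:** vehicle routing, approximation algorithms, hardness of approximation, parameterised triangle inequality

## 1 Introduction

Many distances met in practice are not metrics. Examples include squared Euclidean distances and measured travel times. The *parameterised triangle inequality* ($\alpha$-PTI) quantifies the violation by a number $\alpha$, with $\alpha=1$ for a metric.

Sydow [21] showed that the factor 2 for Max Sum and Max Min Facility Dispersion becomes $2/\alpha$ under $\alpha$-PTI. He also observed that every finite data set has a positive $\alpha$. His concluding section warns that other problems need not respond so simply, and gives the Travelling Salesman Problem (TSP) as an example.

That example concerns particular algorithms, since TSP itself has a $4/\alpha$-approximation [6]. The corresponding question about problems remains. Suppose that a problem can be approximated within a constant for every fixed $\alpha$. Must the best constant be linear, or at least polynomial, in $1/\alpha$?

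We answer this negatively, assuming P ≠ NP, for the *Capacitated Vehicle Routing Problem* (CVRP). This is the other routing problem mentioned in [21], and its sensitivity to triangle inequality violations has been studied experimentally [13]. Its best approximation factor turns out to be
$$(1/\alpha)^{\Theta(\log\log(1/\alpha))}\qquad(\alpha\to0).$$
All logarithms written $\log$ are to base 2.

### 1.1 Contributions

- A shortcutting lemma that turns routing under $\alpha$-PTI into load balancing in the $\ell_p$ norm, where $p\approx\log(2/\alpha)$ (Section 4.2).
- An approximation guarantee for unsplittable CVRP that depends on $\alpha$ alone (Section 5.1).
- A gap theorem for selecting nodes in a forest (Section 5.2).
- An NP-hardness factor for unsplittable CVRP that matches the guarantee up to a factor $4+o(1)$ in the exponent (Section 5.3).
- Consequences for routing with a bottleneck objective and for interval scheduling (Section 6).

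## 2 Related Work

We know of no earlier guarantee for CVRP with $\alpha<1$ that is independent of both the capacity and the number of customers. Nor do we know of an earlier hardness factor for it that is superpolynomial in $1/\alpha$.

### 2.1 Previous Work on Parameterising the Triangle Inequality

For TSP with $\tau=1/\alpha\ge1$, Andreae and Bandelt [3] obtained a factor quadratic in $\tau$. Bender and Chekuri [6] obtained $4\tau$, and Mömke [18] obtained $3\tau(1+\tau)/4$. For recent work on the sharpened range $\alpha>1$, see [16]. Guarantees that depend only on the relaxation parameter are the subject of *stability of approximation* [9].

### 2.2 Previous Work on Vehicle Routing

Metric CVRP has constant-factor algorithms based on partitioning a travelling salesman tour [15, 1]. The factors were improved in [8] and, recently, in [22].

If vehicles may pass through customers without serving them, distances can be replaced by shortest-path distances and $\alpha$ plays no role. See [7] for a result of this kind in arc routing. We keep the standard requirement that each customer is visited exactly once, as do the papers on TSP above.

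### 2.3 Previous Work Behind the Proofs

An, Kleinberg and Shmoys [2] used Hall's theorem to shortcut a walk that visits each vertex a bounded number of times. Lemma 2 is a weighted version of that idea. Our greedy step and its analysis follow the $\ell_p$ load balancing algorithm of Awerbuch et al. [5].

The closest precursor of Theorem 2 is the hardness result of Chuzhoy and Naor [11] for machine minimisation, which also nests copies of a hard instance in layers. We need the overloaded part to be a $2^{-\mathrm{poly}(c)}$ fraction of the instance after $c$ layers. Our construction achieves this through *bundles* of nodes that shrink only additively from layer to layer.

Testing several provers for pairwise disagreement is due to Feige [12]. Nested access rights, which we enforce through the vehicle capacity, also appear in the hardness of priority Steiner trees [10].

## 3 Capacitated Vehicle Routing Problem

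The input consists of:

- a depot $o$ and a set $C$ of $n$ customers;
- an integer capacity $Q$ and integer demands $1\le q(v)\le Q$ for $v\in C$;
- a symmetric rational distance $d$ on $V=C\cup\{o\}$, with $d(u,u)=0$ and $d(u,v)>0$ for $u\neq v$.

A *route* is a sequence $(o,v_1,\dots,v_k,o)$ with $k\ge1$ distinct customers of total demand at most $Q$. Its entries are its *stops*, and consecutive pairs of stops are its *legs*. A solution is a set of routes that contains every customer exactly once. Its cost is the sum of $d$ over all legs, and $OPT$ is the minimum cost. We write $d(P)$ for the total distance of a path or tree $P$.

The classical metric algorithms rely on the bound $OPT\ge\frac2Q\sum_vq(v)d(o,v)$, which fails under $\alpha$-PTI by an unbounded factor. Put the depot at 0 and unit-demand customers at $1,\dots,n$. Let $Q=n$ and $d(u,v)=(u-v)^2$, so that $\alpha=1/2$. Going out through the odd points and back through the even ones costs at most $4(n+1)$, whereas the supposed lower bound exceeds $2n^2/3$. A vehicle may therefore need other customers as stepping stones, and vehicles compete for them.

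## 4 Parameterised Triangle Inequality

**Definition 1** ([21]). The distance $d$ satisfies *$\alpha$-PTI* if $d(u,v)+d(v,z)\ge\alpha\,d(u,z)$ for all distinct $u,v,z$.

Instances with $\alpha>1$ are metric, so we assume $0<\alpha\le1$. For the algorithm we set
$$p=\lceil\log(2/\alpha)\rceil,\qquad \tau=2^{p-1}\ge1/\alpha .$$
Then $d(u,z)\le\tau(d(u,v)+d(v,z))$ for all $u,v,z$, distinct or not. Repeated halving gives
$$d(v_0,v_m)\le\tau^k\sum_{i=1}^m d(v_{i-1},v_i)\qquad\text{whenever } m\le2^k. \tag{1}$$

### 4.1 PTI vs Powers of Metrics

The $p$-th root of $d$ is almost a metric. To keep the arithmetic rational, we round it. For $u\ne v$, let $\rho(u,v)$ be the least number $2^i$, $i\in\mathbb Z$, whose $p$-th power is at least $d(u,v)$. Set $\rho(u,u)=0$.

**Lemma 1.** *We have $d\le\rho^p\le2^pd$, and every sequence of points satisfies*
$$\rho(v_0,v_m)\le4\sum_{i=1}^m\rho(v_{i-1},v_i).$$

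*Proof.* The first claim is immediate. Let $r=\max\{\rho(u,v),\rho(v,z)\}$. Then $d(u,z)\le2\tau r^p=(2r)^p$, so $\rho(u,z)\le2r$. Frink's lemma [14] states that every symmetric distance with $\rho(u,z)\le2\max\{\rho(u,v),\rho(v,z)\}$ satisfies the second claim. ◇

### 4.2 Shortcutting under PTI

A *walk* is a sequence $(v_0=o,v_1,\dots,v_k)$, where $v_1,\dots,v_k$ are customers and consecutive entries differ. It is a *path* if no customer repeats. The *size* of the occurrence $v_i$ is $\rho(v_{i-1},v_i)$.

For a family of walks, the *load* $\Lambda(v)$ is the total size of all occurrences of the customer $v$. Throughout, $\|\cdot\|$ is the $\ell_p$ norm on $\mathbb R^C$.

**Lemma 2.** *Suppose that every customer occurs in a family of walks with load vector $\Lambda$. In polynomial time one can delete all but one occurrence of each customer so that the resulting paths have total distance at most $16^p\|\Lambda\|^p$.*

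*Proof.* Give each occurrence of $v$ a weight $\theta$ equal to its size divided by $\Lambda(v)$. The weights of each customer sum to 1. Cut each walk greedily into consecutive *blocks* of weight in $[1,2)$ and a final remainder of weight below 1.

Any $k$ blocks have total weight at least $k$, so they contain at least $k$ different customers. By Hall's theorem, a bipartite matching assigns to each block a different customer occurring in it. Keep one occurrence of that customer in that block. For each unassigned customer, keep any one occurrence.

Let $u,z$ be consecutive on a resulting path. Let $I$ be the set of positions of the original walk after $u$, up to and including $z$. Every block has a kept occurrence, so $I$ meets at most two pieces of the walk. Hence $\sum_{i\in I}\theta_i<4$. By Lemma 1 and convexity,
$$d(u,z)\le\Big(4\sum_{i\in I}\theta_i\Lambda(v_i)\Big)^p\le4^p\,4^{p-1}\sum_{i\in I}\theta_i\Lambda(v_i)^p .$$
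The sets $I$ are disjoint, and summing over them proves the lemma. ◇

## 5 Approximation Guarantees and Lower Bounds for the α-PTI Case

This section states the main results. Their proofs are in the Appendix.

### 5.1 Approximation Guarantee for Vehicle Routing Satisfying α-PTI

Call a customer *small* if its demand is at most $Q/2$, and *big* otherwise. The algorithm in Figure 1 divides the customers into groups and connects the groups to the depot one at a time. A vehicle pays more for a stepping stone that is already heavily loaded.

---

INPUT: A CVRP instance satisfying $\alpha$-PTI

OUTPUT: A solution

1. Compute a minimum spanning tree $T$ on $o$ and the small customers. Turn it into a path $H$ from $o$ through all small customers, with $d(H)\le2\tau^2d(T)$ (Fact 1).
2. Scan $H$ from its far end, closing a *segment* whenever the accumulated demand exceeds $Q/2$. Let $H_0$ be the initial part of $H$ that is left over. The *groups* are the segments and the single big customers.
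3. Set $\Lambda=0$. For each group in turn:
   - call a path from $o$ to a member of the group *admissible* if its demand is at most $Q$ and, when the group is a segment, all its customers are small;
   - give each arc $(u,v)$ the price $(\Lambda(v)+\rho(u,v))^p-\Lambda(v)^p$;
   - choose an admissible path of at most twice the minimum price (Fact 2), and add its loads to $\Lambda$.
4. Extend the path of each segment along $H$, first to the segment's first customer and then to its last. Add $H_0$ to the family.
5. Shortcut the family by Lemma 2.
6. Turn each nonempty path into at most four routes (Lemma 3).

**Fig. 1.** GLB: greedy load balancing for vehicle routing

---

**Theorem 1.** *Let $0<\alpha\le1$ and $p=\lceil\log(2/\alpha)\rceil$. On every CVRP instance satisfying $\alpha$-PTI, GLB returns a solution of cost at most $(2^{14}p)^p\cdot OPT$. It is deterministic and runs in time polynomial in $p$ and the input size.*

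### 5.2 A Gap Theorem for Forest Selection

An instance of *Forest Selection of height $c$* is a rooted forest in which every root has a child and all depths are at most $c$. Its $N$ non-root nodes are partitioned into *jobs*. All nodes of a job have the same depth, called the *level* of the job. Each job is further partitioned into pairs of siblings, called *twins*.

A *selection* picks one node from every job. It is *free* if no selected node is a proper ancestor of another. A node is *full* if all non-root nodes on its path to the root, itself included, are selected. In particular, roots are full.

**Theorem 2.** *There are numbers $\delta_c\ge2^{-O(c^4\log c)}$ with the following property. Given an integer $c\ge2$ and a 3-CNF formula of size $s$, one can construct a Forest Selection instance of height $c$, in time $2^{O(c^3(c+\log s)\log c)}$, such that:*

1. *if the formula is satisfiable, there is a free selection;*
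2. *otherwise, every selection has at least $\delta_cN$ full nodes of depth $c$.*

For fixed $c$ the construction takes polynomial time.

### 5.3 Lower Bound for Vehicle Routing with α-PTI

In the reduction to CVRP, a full node of depth $c$ becomes a road shared by $c$ vehicles. They must divide its customers between them, which raises the cost of the road by a factor of about $c^p$. This outweighs $\delta_c$ even when $c$ is nearly $p^{1/4}$.

**Theorem 3.** *There are absolute constants $\kappa,\alpha_0>0$ with the following property. For every fixed $0<\alpha\le\alpha_0$ and $p=\lfloor\log(2/\alpha)\rfloor$, it is NP-hard to approximate CVRP with $\alpha$-PTI within*
$$(\kappa\,p/\log p)^{p/4}.$$
*This holds even if $d$ is the $p$-th power of the shortest-path metric of an unweighted graph and $Q$ is polynomially bounded in $n$.*

In Theorems 1 and 3 we have $p=\log(1/\alpha)+O(1)$, which gives the following.

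**Corollary 1.** *Let $r(\alpha)$ be the infimum of the factors achievable in polynomial time for unsplittable CVRP with $\alpha$-PTI. If P ≠ NP, then as $\alpha\to0$,*
$$(1/\alpha)^{(1/4-o(1))\log\log(1/\alpha)}\le r(\alpha)\le(1/\alpha)^{(1+o(1))\log\log(1/\alpha)} .$$

## 6 Applications

### 6.1 α-PTI in Finite Data Sets

As noted in [21], the largest valid $\alpha\le1$ can be found by examining all triples. It is at least the ratio of the smallest positive distance to the largest, so $p$ is at most linear in the input size. GLB therefore runs in polynomial time on every instance of Section 3, without being given $\alpha$.

### 6.2 Minimising the Longest Leg

Suppose that we minimise the longest leg instead of the total cost. Then even the ordinary triangle inequality does not give a constant factor.

**Corollary 2.** *For unsplittable CVRP in shortest-path metrics of unweighted graphs, approximating the minimum longest leg within any constant is NP-hard.*

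*Proof.* Combine Theorem 2 with Lemma 5, taking $p=2$ and measuring legs in the graph metric. The optimum is at most 9 for satisfiable formulas and at least $c/2$ otherwise. The constant $c$ is arbitrary. ◇

### 6.3 Interval Scheduling

In *discrete machine minimisation*, each job has an explicit list of time intervals. One interval is chosen per job, and the maximum number of chosen intervals sharing a point is minimised. Chuzhoy and Naor [11] proved a hardness factor $\Omega(\log\log n)$. Under a stronger complexity assumption than theirs, Theorem 2 gives a larger factor.

**Corollary 3.** *For every $\eta>0$, discrete machine minimisation on inputs of size $n$ has no polynomial-time $(\log n)^{1/4-\eta}$-approximation, unless NP has deterministic quasi-polynomial-time algorithms.*

*Proof.* Take $c=\lceil\log s\rceil$ in Theorem 2. Represent the leaves, from left to right, by consecutive half-open unit intervals. Represent each node by the union of the intervals of its leaves. A free selection needs one machine, while a full node of depth $c$ forces $c$ machines. The construction is quasi-polynomial and $\log n=O(c^4\log c)$, so $(\log n)^{1/4-\eta}<c$ for large $s$. ◇

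## 7 Conclusions and Future Work

For facility dispersion, $2/\alpha$ is the approximation factor. For vehicle routing, its logarithm is the exponent with which shared customers are penalised. This produces an optimal factor that is finite for every $\alpha$ and, unless P = NP, superpolynomial in $1/\alpha$.

Three questions remain open:

- The leading constant in the exponent of Corollary 1 is only known to lie between $1/4$ and 1.
- Theorem 1 covers unit demands, but Theorem 3 does not. A polynomial dependence on $1/\alpha$ may be possible in that case.
- The constants of Theorem 1 are large. Near $\alpha=1$ one would like guarantees that approach the metric ones.

## References

1. K. Altinkemer and B. Gavish. Heuristics for unequal weight delivery problems with a fixed error guarantee. *Oper. Res. Lett.*, 6, 1987.
2. H.-C. An, R. Kleinberg, and D. B. Shmoys. Approximation algorithms for the bottleneck asymmetric traveling salesman problem. In *APPROX*, 2010.
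3. T. Andreae and H.-J. Bandelt. Performance guarantees for approximation algorithms depending on parametrized triangle inequalities. *SIAM J. Discrete Math.*, 8, 1995.
4. S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45, 1998.
5. B. Awerbuch, Y. Azar, E. F. Grove, M.-Y. Kao, P. Krishnan, and J. S. Vitter. Load balancing in the $L_p$ norm. In *FOCS*, 1995.
6. M. A. Bender and C. Chekuri. Performance guarantees for the TSP with a parameterized triangle inequality. *Inf. Process. Lett.*, 73, 2000.
7. R. van Bevern, S. Hartung, A. Nichterlein, and M. Sorge. Constant-factor approximations for Capacitated Arc Routing without triangle inequality. arXiv:1404.3660, 2014.
8. J. Blauth, V. Traub, and J. Vygen. Improving the approximation ratio for capacitated vehicle routing. *Math. Program.*, 197, 2023.
9. H.-J. Böckenhauer, J. Hromkovič, R. Klasing, S. Seibert, and W. Unger. Towards the notion of stability of approximation for hard optimization tasks and the traveling salesman problem. *Theor. Comput. Sci.*, 285, 2002.
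10. J. Chuzhoy, A. Gupta, J. Naor, and A. Sinha. On the approximability of some network design problems. *ACM Trans. Algorithms*, 4, 2008.
11. J. Chuzhoy and J. Naor. New hardness results for congestion minimization and machine scheduling. *J. ACM*, 53, 2006.
12. U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 45, 1998.
13. C. L. Fleming, S. E. Griffis, and J. E. Bell. The effects of triangle inequality on the vehicle routing problem. *Eur. J. Oper. Res.*, 224, 2013.
14. A. H. Frink. Distance functions and the metrization problem. *Bull. Amer. Math. Soc.*, 43, 1937.
15. M. Haimovich and A. H. G. Rinnooy Kan. Bounds and heuristics for capacitated routing problems. *Math. Oper. Res.*, 10, 1985.
16. P. Liu, J. Spalding-Jamieson, and D. W. Zheng. Improved approximation and hardness bounds for $\beta$-TSP. arXiv:2611.09421, 2026.
17. D. H. Lorenz and D. Raz. A simple efficient approximation scheme for the restricted shortest path problem. *Oper. Res. Lett.*, 28, 2001.
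18. T. Mömke. An improved approximation algorithm for the traveling salesman problem with relaxed triangle inequality. *Inf. Process. Lett.*, 115, 2015.
19. R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27, 1998.
20. M. Sekanina. On an ordering of the set of vertices of a connected graph. *Publ. Fac. Sci. Univ. Brno*, 412, 1960.
21. M. Sydow. Approximation guarantees for Max Sum and Max Min Facility Dispersion with parameterised triangle inequality and applications in result diversification. *Mathematica Applicanda*, 42, 2014.
22. J. Zhao and M. Xiao. Tight approximations for fixed-order vehicle routing with stochastic demands. arXiv:2610.16802, 2026.

## 8 Appendix: Proofs

### 8.1 Proof of Theorem 1 from Section 5.1

We use two known facts.

**Fact 1** ([20]; see also [3]). *Traverse a rooted tree depth-first, crossing every edge twice. List each vertex of even depth at its first visit and each vertex of odd depth at its last. Then cyclically consecutive listed vertices are at most three steps apart in the traversal.*

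Together with (1), this gives the path $H$ of Step 1.

**Fact 2** ([17]). *Consider a digraph with positive arc prices and delays, two vertices, and a delay bound met by some path between them. In polynomial time one can find a path that meets the bound and has at most twice the minimum price of such a path.*

This implements Step 3. Give each arc $(u,v)$ delay $q(v)$, use the bound $Q$, and try each member of the group as the target. The direct arc from $o$ is always admissible.

**Lemma 3.** *Let $P$ be a path from $o$. Suppose that its demand is at most $Q$, or that its demand is at most $2Q$ and all its customers are small. Then its customers can be divided, in polynomial time, into at most four routes of total cost at most $16^p\,d(P)$.*

*Proof.* In the first case, give all customers to one vehicle.

In the second case, cut the customers into consecutive quadruples, padding the last with dummies of demand zero. Deal each quadruple to four vehicles, matching decreasing demands with increasing current totals. If two totals differ by $x\in[0,Q/2]$, their new difference is $|x-y|$ for some $y\in[0,Q/2]$. The totals therefore always differ by at most $Q/2$. The smallest final total is at most $2Q/4$, so each is at most $Q$.

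A vehicle that receives the customers $u_1,u_2,\dots$, in the order of $P$, follows the route $o,u_1,u_3,\dots,u_4,u_2,o$. Each leg spans at most 11 edges of $P$. Each edge of $P$ is spanned by at most two legs of each route. By (1), the total cost is at most $8\tau^4d(P)\le16^pd(P)$. ◇

Fix an optimal solution, orient its routes, and put $\omega=OPT^{1/p}$. Each route has at most one big customer. Deleting these customers gives the *reduced routes*, of total cost at most $\tau\,OPT$.

**Lemma 4.** *After Step 3, $\|\Lambda\|\le28p\,\omega$.*

*Proof.* For a small customer $v$, let $a(v)$ be the larger of the $\rho$-lengths of the legs entering $v$ in its optimal route and in its reduced route. For a big customer, use the optimal route only. By Lemma 1,
$$\|a\|^p\le2^p(1+\tau)\,OPT\le4^p\,OPT. \tag{2}$$

Define an admissible *reference path* for each group:

- For a big customer, take its optimal route from $o$ up to that customer.
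- For a segment $g$, pick $v\in g$ with probability $q(v)/q(g)\le2q(v)/Q$, and take the reduced route of $v$ from $o$ up to $v$.

A customer $u$ can only lie on reference paths that end at customers of its own optimal route. That route has demand at most $Q$ and at most one big customer. So the expected number of reference paths through $u$ is at most $2+1=3$.

Let $\Lambda$ be the final load vector of Step 3, and put $b(v)=(\Lambda(v)+a(v))^p-\Lambda(v)^p$. The function $(x+y)^p-x^p$ is nondecreasing in both $x\ge0$ and $y\ge0$. Hence, at any time, a reference path $P$ has price at most $\sum_{v\in P\cap C}b(v)$.

The price of a chosen path equals the increase in $\|\Lambda\|^p$ that it causes. It is at most twice the expected price of the group's reference path. Summing over the groups gives
$$\|\Lambda\|^p\le6\sum_vb(v)=6\big(\|\Lambda+a\|^p-\|\Lambda\|^p\big).$$
Thus $(7/6)^{1/p}\|\Lambda\|\le\|\Lambda\|+\|a\|$. Since $(7/6)^{1/p}-1\ge\ln(7/6)/p\ge1/(7p)$, we get $\|\Lambda\|\le7p\|a\|$. Now apply (2). ◇

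*Proof (of Theorem 1).* Each segment has demand at most $Q$. After Step 4, the walk of a segment therefore contains only small customers, whose demands, counted once each, total at most $2Q$. The walk of a big customer and the walk $H_0$ each have demand at most $Q$. Every customer occurs in some walk. So Lemmas 2 and 3 apply, and the output is a solution.

The reduced routes connect all small customers to $o$, so $d(T)\le\tau\,OPT$. Consequently
$$\sum_{e\in H}\rho(e)^p\le2^p\cdot2\tau^3\,OPT\le16^p\,OPT.$$
The steps added in Step 4 enter each small customer at most once from its predecessor on $H$ and at most once from its successor. They add a load vector of norm at most $32\omega$. By Lemma 4, the whole family has load norm at most $60p\,\omega$.

By Lemmas 2 and 3, the final cost is at most
$$16^p\cdot16^p\cdot(60p)^p\,OPT\le(2^{14}p)^p\,OPT .$$
All numbers used are rational, with length polynomial in $p$ and the input size. ◇

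### 8.2 Proof of Theorem 2 from Section 5.2

We start from the standard hardness of Label Cover.

**Fact 3** ([4, 19]; see [12] for the regular form). *Given $0<\varepsilon\le1/2$ and a 3-CNF formula of size $s$, one can construct in time $s^{O(\log(1/\varepsilon))}$:*

- *a bipartite graph on $X\cup Y$ in which all $y\in Y$ have the same degree $D\ge1$;*
- *alphabets $\Sigma,\Sigma'$ of size $(1/\varepsilon)^{O(1)}$;*
- *a map $\pi_{xy}:\Sigma\to\Sigma'$ for each edge $xy$.*

*If the formula is satisfiable, some labellings $f:X\to\Sigma$ and $g:Y\to\Sigma'$ satisfy $\pi_{xy}(f(x))=g(y)$ on all edges. Otherwise, any two labellings satisfy this on at most an $\varepsilon$ fraction of the edges.*

Take $\varepsilon=c^{-8}$, and put $m_j=c(c-j)$ for $0\le j<c$.

**Construction.** We build the forest together with *bundles*. A bundle of level $j$ has $m_j$ distinct members, all nodes of depth $j$, in a fixed order. The only bundle of level 0 consists of $m_0$ roots.

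Let $B$ be a bundle of level $j<c$, with members $u_1,\dots,u_{m_j}$. For each $x\in X$ and each $c$-element set $K\subseteq\{1,\dots,m_j\}$, create a job $(B,x,K)$ of level $j+1$. It consists of the new nodes
$$(B,x,K,i,a,t),\qquad i\in K,\quad a\in\Sigma,\quad t\in\{0,1\}.$$
Such a node is a child of $u_i$ and has *label* $a$. Nodes differing only in $t$ are twins. For fixed $B$ and $x$, the number of new nodes is at most
$$Z=2|\Sigma|\,c^{2c+1}=2^{O(c\log c)}.$$

If $j\le c-2$, put $m=m_{j+1}$. Create a *successor* bundle of $B$, with members $w_1,\dots,w_m$, for each tuple $(y,w_1,\dots,w_m)$ such that:

- $y\in Y$, and $w_k=(B,x_k,K_k,i_k,a_k,t_k)$ for a neighbour $x_k$ of $y$;
- the indices $i_1,\dots,i_m$ are distinct;
- the values $\pi_{x_1y}(a_1),\dots,\pi_{x_my}(a_m)$ are distinct.

Different tuples count as different bundles. All bundles of level $j$ have the same number of successors, which is at most $|Y|D^mZ^m$. Since $m\le c^2$ and there are $c$ levels, the stated time bound follows.

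**Satisfiable formulas.** Let $f,g$ satisfy all edges. Call a node *blocked* if it or one of its ancestors is selected. We select level by level, keeping the invariant that *a bundle of level $j$ has at most $j$ blocked members*. This holds for $j=0$.

Consider a job $(B,x,K)$ with $B$ of level $j$. Since $|K|=c>j$, some $u_i$ with $i\in K$ is not blocked. Select $(B,x,K,i,f(x),0)$.

Now consider a successor $(y,w_1,\dots,w_m)$ of $B$. Its members have distinct parents in $B$, so at most $j$ of them have a blocked parent. A selected member $w_k$ has $\pi_{x_ky}(a_k)=g(y)$, so at most one member is selected. The invariant is preserved.

Every selected node has an unblocked parent, so the selection is free.

**Unsatisfiable formulas.** Fix any selection, and call a bundle *full* if all its members are full. Let $B$ be a full bundle of level $j\le c-2$, and let $m=m_{j+1}$. We show that $B$ has at least $|Y|D^m/2$ full successors.

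For $x\in X$, let $I(x)$ be the set of indices $i$ such that some job $(B,x,K)$ selects a child of $u_i$. This set meets every $c$-element set $K$. Hence
$$|I(x)|>m_j-c=m.$$
For each $i\in I(x)$, fix one such selected child $w(x,i)$. It is full. Let $L(x)$ be the set of labels of these nodes, so that $1\le|L(x)|\le c^2$.

Choose $y$ uniformly, and choose its neighbours $x_1,\dots,x_m$ uniformly and independently. Let $\lambda$ be the probability that $\pi_{x_1y}(L(x_1))$ and $\pi_{x_2y}(L(x_2))$ intersect.

To bound $\lambda$, label each $x$ by a random element of $L(x)$. Independently, label each $y$ by the projection of a random element of the list of a random neighbour. In expectation, at least a $\lambda/c^4$ fraction of the edges is satisfied. Thus $\lambda\le c^4\varepsilon=c^{-4}$.

There are at most $c^4/2$ pairs of positions. So, with probability at least $1/2$, the sets $\pi_{x_ky}(L(x_k))$, $1\le k\le m$, are pairwise disjoint. For each such outcome, greedily choose distinct indices $i_k\in I(x_k)$. Then
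$$(y,w(x_1,i_1),\dots,w(x_m,i_m))$$
is a full successor of $B$. Different outcomes give different successors, which proves the claim.

The bundle of level 0 is full. By induction, the fraction of full bundles at level $c-1$ is at least
$$\varphi=(2Z^{c^2})^{-(c-1)}.$$
The claim also shows that the common number of successors at each level $j\le c-2$ is positive. So the number of bundles does not decrease from level to level.

Let $M$ be the number of bundles of level $c-1$. Then $N\le cM|X|Z$. Each full bundle of level $c-1$ has $|X|$ jobs, and each of these selects a different full node of depth $c$. There are therefore at least $\varphi M|X|$ such nodes. We may take
$$\delta_c=\varphi/(cZ)\ge2^{-O(c^4\log c)},$$
using the bound of Fact 3 in place of $|\Sigma|$ so that $\delta_c$ depends on $c$ only. ◇

### 8.3 Proof of Theorem 3 from Section 5.3

**Lemma 5.** *Fix integers $c,p\ge2$. Given a Forest Selection instance of height $c$ with $N$ non-root nodes, put $S=3c^pN$. In polynomial time one can construct a CVRP instance on the vertices of a connected unweighted graph $G$, with $d=\mathrm{dist}_G^{\,p}$ and $Q=2n^{c+1}$, such that the following hold. Here the length of a leg is its distance in $G$.*

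*(a) If there is a free selection, some solution has all legs of length at most 9 and costs at most $6\cdot9^pNS$.*

*(b) If every selection has at least $\delta N$ full nodes of depth $c$, where $0<\delta\le1$, then every solution has a leg of length at least $c/2$ and costs at least $2\delta(c/2)^pNS$.*

*Proof.* **The graph.** The graph $G$ is a union of internally disjoint *roads*, each a path of $S$ edges.

Order the children of every node so that twins are adjacent. For each tree, create one *main road* per leaf, and join these roads end to end in the left-to-right order of the leaves. The leaves at or below a non-root node $w$ then form a path $P(w)$.

For twins $w,w'$, the paths $P(w)$ and $P(w')$ share one end, their *inner end*. Their other two ends are *outer ends*.

Add the depot $o$, and a *hub* $h_J$ for each job $J$. For each pair of twins in $J$, add three *side roads*:

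- an *entry road* from $h_J$ to the inner end;
- an *exit road* from each of the two outer ends to $o$.

The level of these roads is the level of $J$. There are at most $3N$ roads and $G$ is connected, so the number of customers satisfies $n\le3NS$.

**The demands.** Let $Q=2n^{c+1}$.

- An interior vertex of a side road of level $j$ has demand $n^j$.
- The hub of a job of level $j$ has demand $Q-n^{j+1}+1$.
- Every other customer has demand 1.

Hub demands exceed $Q/2$, so different hubs lie on different routes. A route containing a hub of level $j$ has $n^{j+1}-1$ units of capacity left. This is enough for any set of other customers with demands at most $n^j$. It is too little for a single interior vertex of a side road of level above $j$.

**Proof of (a).** Number the vertices of each road $0,\dots,S$, and recall that 3 divides $S$.

Suppose that job $J$ selects $w$. Its vehicle leaves $o$ by the exit road belonging to $w$, follows $P(w)$ and the entry road to $h_J$, and returns the same way. On the way out it stops at the vertices numbered $1\bmod3$. It then stops at $h_J$, and on the way back at the vertices numbered $2\bmod3$. This route respects the capacity, and its legs have length at most 4. Since the selection is free, these routes use disjoint sets of roads.

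Let $W$ consist of $o$ and the customers not yet served. It contains no hub, and it contains every other vertex numbered $0\bmod3$. The graph $G$ stays connected when the hubs are removed. Hence joining the vertices of $W$ that are at distance at most 3 in $G$ gives a connected graph.

Applying Fact 1 to a spanning tree of that graph gives a single route through $W$ with legs of length at most 9. Its demand is at most $n\cdot n^c\le Q$. The whole solution has at most $2n\le6NS$ legs, which proves (a).

**Proof of (b).** Take any solution. If some leg has length at least $S$, then the cost is at least $S^p\ge S^2=3c^pNS$, and both claims hold. So assume that all legs are shorter than $S$, and fix a shortest path in $G$ for each leg.

*Step 1: the solution defines a selection.* Let $J$ be a job of level $j$. The route of $h_J$ has no stop inside a side road of level above $j$. A leg of this route that entered such a road would have to cross it completely, and so would have length at least $S$. The route therefore traces a walk in the graph $G_j$ obtained by deleting the interiors of these roads.

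Let $w,w'$ be twins in $J$. For any other non-root node $u$ of depth at most $j$, the path $P(u)$ either contains $P(w)\cup P(w')$ or shares no edge with it. So the only side road of $G_j$ attached to the interior of $P(w)\cup P(w')$ is the entry road from $h_J$.

Follow the walk from $h_J$ towards $o$ until it first reaches an outer end of some pair of twins in $J$. Until then it is confined to the entry roads of $J$ and the paths $P(w)$ with $w\in J$, and it can enter these paths only at their inner ends. It has therefore used every edge of $P(w)$ for some $w\in J$. Select this node $w$.

*Step 2: shared roads are expensive.* By assumption, this selection has at least $\delta N$ full nodes of depth $c$. Each is a leaf and so corresponds to a main road. That leaf and its non-root ancestors belong to $c$ different jobs. Hence $c$ different routes each use every edge of the road.

Fix such a road. For each of these $c$ routes, cut the road into intervals at that route's stops. Each interval is contained in the path of a single leg of the route, because its interior vertices have degree 2 and are not stops of the route. Assign the interval to one such leg.

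The road has $S-1$ interior vertices, and each is a stop of only one route. So there are at most $S-1+c\le2S$ intervals in all, of total length $cS$. One of them has length at least $c/2$, which proves the claim about the longest leg. By convexity, the $p$-th powers of their lengths sum to at least
$$\frac{(cS)^p}{(2S)^{p-1}}=2S(c/2)^p .$$

Over all roads, the intervals assigned to any one leg are edge-disjoint parts of its path. Since $x\mapsto x^p$ is superadditive, the leg costs at least the sum of the $p$-th powers of their lengths. Summing over at least $\delta N$ roads proves (b). ◇

*Proof (of Theorem 3).* Let $p=\lfloor\log(2/\alpha)\rfloor$ and $c=\lfloor(p/\log p)^{1/4}\rfloor$. Choose $\alpha_0$ so small that $c,p\ge2$ for all $\alpha\le\alpha_0$.

We have $(x+y)^p\le2^{p-1}(x^p+y^p)$ and $2^{1-p}\ge\alpha$. So the $p$-th power of any metric satisfies $\alpha$-PTI.

For fixed $\alpha$, Theorem 2 and Lemma 5 give a polynomial-time reduction from 3-SAT. The two cost bounds of Lemma 5 are in the ratio
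$$\frac{2\delta_c(c/2)^p}{6\cdot9^p}=\frac{\delta_c}{3}\Big(\frac c{18}\Big)^p .$$
By the choice of $c$, we have $c^4\log c\le p$, so $\delta_c\ge2^{-O(p)}$. Also $c\ge\frac12(p/\log p)^{1/4}$. The ratio therefore exceeds $(\kappa p/\log p)^{p/4}$ for a sufficiently small absolute constant $\kappa>0$. ◇
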